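# On the number of convex subproblems needed to compute an enclosure for multi-objective mixed-integer convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many continuous convex subproblems are needed to enclose the nondominated set of a mixed-integer convex problem with $p\ge3$ objectives and $m$ integer variables up to width $\varepsilon$. Here $m$ and $p$ are fixed, and only subproblems are counted. For $m=k(p-1)-1$ with $k\ge2$ we prove that every algorithm needs $\Omega(\varepsilon^{-\alpha_k})$ subproblems on some instances, where $\alpha_k=p-1-1/(2^k-1)$. We present an algorithm that attains this exponent, up to an arbitrarily small loss, for every instance on average over the translations of the integer lattice. Without averaging we attain $\alpha_{k+1}$ in the same sense. These bounds depend neither on the ranges of the integer variables nor on the number of continuous variables. Hence, for all $m\ge2p-3$, the worst-case exponent lies below the exponent $p-1$ of a grid of scalarizations by $\Theta(2^{-m/(p-1)})$, with absolute constants.

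**Key Words:** multi-objective optimization, mixed-integer optimization, enclosure, information complexity

**Mathematics subject classifications (MSC 2010):** 90C11, 90C29, 90C60, 52A27

## 1 Introduction

In multi-objective mixed-integer optimization several objectives are minimized at once and some variables have to be integral. For once continuously differentiable functions $f\colon\mathbb R^{n+m}\to\mathbb R^p$ and $g\colon\mathbb R^{n+m}\to\mathbb R^q$ with convex components we consider

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ x_C\in X_C,\ \ x_I\in[l_I,u_I]\cap(b+\mathbb Z^m).\tag{MOMICP}$$

Here $X_C\subseteq\mathbb R^n$ is a box and $b\in[0,1)^m$ is an offset. The usual problem has $b=0$. Its nondominated set is in general infinite. Thus, one computes an enclosure of prescribed width $\varepsilon$, see [11, 18] for this concept and its relation to other quality measures.

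Solution methods include branch-and-bound [8] and methods for two objectives [7, 9]. The hybrid algorithm HyPaD of Eichfelder and Warnow [12] handles any number of objectives. It solves continuous convex subproblems on patches, i.e., for fixed integer assignments, and uses convexity to transfer what it learns to other patches. Its purpose is to avoid both enumerating the assignments and solving many mixed-integer scalarizations. However, its analysis permits of order $\varepsilon^{-p}$ updates for every assignment. This leaves open how much such a transfer of information can save.

There are two classical benchmarks. A grid of $O(\varepsilon^{-(p-1)})$ scalarizations suffices without any convexity [17]. For $m=0$, polyhedral approximation needs only $O(\varepsilon^{-(p-1)/2})$ subproblems [6, 10]. The information complexity of mixed-integer convex problems with a single objective is studied in [5].

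In this paper we locate the mixed-integer problem between these benchmarks. We count continuous convex subproblems, in which the integer variables may be fixed or relaxed. Let $p\ge3$, $k\ge2$, and

$$m=k(p-1)-1,\qquad \alpha_k:=p-1-\frac1{2^k-1}.$$

For every $\delta>0$ we prove the following.

* There are instances that require $\Omega(\varepsilon^{-\alpha_k})$ subproblems for every offset (Theorem 7.3).
* For every instance and a uniformly random offset, $O(\varepsilon^{-\alpha_k-\delta})$ subproblems suffice in expectation (Theorem 6.2).
* For every instance and every offset, $O(\varepsilon^{-\alpha_{k+1}-\delta})$ subproblems suffice in expectation (Theorem 4.6).

So $\alpha_k$ is the exact exponent for a random offset. For three objectives it is $5/3$ with three integer variables and $13/7$ with five, whereas the benchmarks are $1$ and $2$. For a fixed offset and for the other values of $m\ge2p-3$ we do not obtain the exact exponent. We determine its distance from $p-1$ up to an absolute constant factor (Corollary 7.4). In particular, $2p-3$ integer variables already reduce the saving due to convexity from $(p-1)/2$ to at most $1/3$, however large $p$ is.

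Our algorithms combine Lenstra's branching on flat directions [15] with Dudley's covering of convex surfaces [10]. A potential shows that $p-1$ branchings are needed to halve the saving. For the last $p-1$ variables we prove a bound in the spirit of Andrews' theorem on lattice polytopes [1]. Random lattice positions were used for integer hulls in [3].

The remainder of the paper is structured as follows. Section 2 fixes the model and Section 3 provides basic subroutines. Section 4 introduces the decomposition and treats a fixed offset. Section 5 deals with the last integer variables, and Section 6 combines both parts. Section 7 contains the lower bound.

## 2 Notations and Definitions

Inequalities between vectors are componentwise, $e$ is the all-ones vector, $[p]:=\{1,\dots,p\}$, and $d:=p-1\ge2$. We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ if also $B\lesssim A$. The positive constants $c,C$ depend only on $m$, $p$ and $\delta$.

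We assume that $f$ maps the feasible set of the continuous relaxation into $[0,1]^p$. We work with the closed convex set

$$K:=\{(z,y)\in[l_I,u_I]\times\mathbb R^p\mid\exists\,x_C\in X_C\colon g(x_C,z)\le0,\ f(x_C,z)\le y\}.$$

It is closed under increasing $y$. For a set $F$ of pairs $(z,y)$ and a set $\Lambda$ of vectors $z$ let

$$\Pi_\Lambda(F):=\{y\mid\exists\,z\in\Lambda\colon(z,y)\in F\}.$$

We call $b+\mathbb Z^m$ the lattice. The attainable set is $A:=\Pi_{b+\mathbb Z^m}(K)$, and its minimal points form the nondominated set $\mathcal N$.

**Definition 2.1** ([12]) *Finite sets $L,U\subseteq\mathbb R^p$ define an enclosure if $\mathcal N\subseteq(L+\mathbb R^p_+)\cap(U-\mathbb R^p_+)$. Its width is the supremum of $\min_i(u_i-l_i)$ over all $l\in L$, $u\in U$ with $l\le u$.*

**Definition 2.2** *A subproblem is given by a lower semicontinuous convex function $\varphi\colon\mathbb R^{m+p}\to\mathbb R\cup\{\infty\}$ with bounded domain and reads*

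$$\min_{x,y}\ \varphi(x_I,y)\quad\text{s.t.}\quad f(x)\le y,\ g(x)\le0,\ x\in X_C\times[l_I,u_I].$$

*The solver returns an optimal solution or reports that no feasible point has a finite value. Its answer depends only on $f$, $g$, the boxes, and $\varphi$.*

The scalarized patch problems of [12] are of this form. An algorithm accesses $f$ and $g$ only through subproblems, and all other computations are free. It may use random numbers, but its output must always be correct, whichever optimal solutions the solver returns.

We call a set *accessible* if it arises from the intersection of $K$ with a known compact convex set by affine maps, intersections with known closed convex sets, and additions of known compact convex sets. Minimizing a known finite convex function over an accessible set is one subproblem.

We use three classical results.

* **John's theorem** [4]. For every convex body $F\subseteq\mathbb R^D$ there are a point $o$ and a centered ellipsoid $Z$ with $o+Z\subseteq F\subseteq o+DZ$.
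* **Flatness theorem** [4]. If a nonempty compact convex set in $\mathbb R^D$ misses some translate of $\mathbb Z^D$, then its width with respect to some primitive integer functional is at most a constant depending on $D$. The smallest such width is the lattice width.
* **Nets** ([13] together with John's theorem). If $\Omega\subseteq\mathbb R^p$ has volume at most $Tv$ with $T\ge2$, then some $O(T\log T)$ nonzero points meet every convex subset of $\Omega$ of volume at least $v$.

## 3 Enclosure and basic subroutines

Until the end of Section 6 we multiply $f$ by $1/\varepsilon$. We draw $a\in[0,1)^p$ uniformly and set $\Gamma:=(a+\mathbb Z^p)\cap[-3/\varepsilon,3/\varepsilon]^p$. A set $Y\subseteq\Gamma$ is called *$\kappa$-valid* if $\Gamma\cap A\subseteq Y$ and $Y+\kappa e\subseteq A$.

**Lemma 3.1** *Let $Y$ be $\kappa$-valid with $1\le\kappa+1\le1/\varepsilon$. Then $L:=Y-e$ and $U:=(\Gamma\setminus Y)+(\kappa+1)e$ define an enclosure of width at most $2\kappa+2$.*

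*Proof.* Let $\bar y\in\mathcal N$. Rounding $\bar y$ up gives a point $y\in Y$ with $y-e\le\bar y$. The grid point $y'$ with $\bar y-(\kappa+1)e\le y'<\bar y-\kappa e$ is not in $Y$, since $y'+\kappa e<\bar y$ is not attainable. Hence we have an enclosure.

If $y\in Y$ and $y'\in\Gamma\setminus Y$, then $y+\kappa e\in A$ and $y'\notin A$. Thus $y'_i<y_i+\kappa$ for some $i$, which bounds the width. □

After dividing $\varepsilon$ by a constant, it therefore suffices to compute a $\kappa$-valid set for some constant $\kappa$. We need two standard subroutines.

**Lemma 3.2** *Let $F\subseteq\mathbb R^D$ be nonempty and accessible, and let $\sigma>0$. With a number of subproblems depending only on $D$ and $\sigma$ one can compute*

*(i) a point $o$ and a centered, possibly lower-dimensional, parallelepiped $Z$ with $o+Z\subseteq F\subseteq o+CZ$,*

*(ii) polytopes $F^-\subseteq F\subseteq F^+$ whose support functions differ in each direction by at most $\sigma$ times the width of $F$ in that direction.*

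*Proof.* For $i=1,\dots,D$ minimize and maximize a nonzero functional $u_i$ over $F$, and let $v_i$ be the chord between the two solutions. Discard $v_i$ if the width is zero. Choose $u_i$ orthogonal to the earlier retained chords and to the earlier functionals of width zero.

The retained chords form a basis of the span of $F-F$. If $\sum_j\xi_jv_j\in F-F$, then applying $u_i$ gives $|\xi_i|\le1+\sum_{j>i}|\xi_j|$. Since $F$ contains the Minkowski average of the chords, (i) follows. For (ii), map $Z$ to a cube and optimize in a sufficiently fine finite set of directions. □

**Lemma 3.3** *Let $F\subseteq\mathbb R^D$ be accessible and let $\Lambda$ be a translate of a full-rank lattice. With $O(1)$ subproblems one can compute $O(1)$ points of $F\cap\Lambda$, called representatives, such that every $z\in F\cap\Lambda$ has a representative in $c_1z+(1-c_1)F$. Here $c_1>0$ is a constant.*

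*Proof.* We may assume that $F\neq\emptyset$ and that $\Lambda$ is a translate of $\mathbb Z^D$. Compute $o$ and $Z$. If $o+Z/2$ contains a point $z^1\in\Lambda$, then $z^1-(z-z^1)/(2C+1)\in F$ for all $z\in F$. So $z^1$ alone suffices. Otherwise, the flatness theorem shows that $F\cap\Lambda$ lies in $O(1)$ known lattice hyperplanes, and we use induction on $D$. □

In particular, we can decide with $O(1)$ subproblems whether a given $y$ is attainable. We refer to this as *testing* $y$.

## 4 Handling of the cells

We decompose the problem into cells, in which only some of the integer variables are restricted.

**Definition 4.1** *A cell of level $\ell$ consists of unimodular coordinates $z_1,\dots,z_m$ and an ellipsoid $E\subseteq\mathbb R^\ell\times\mathbb R^p$. A pair $(z,y)$ lies in the cell if $(z_1,\dots,z_\ell,y)\in E$. By $K_\ell$ we denote the projection of $K$ to the coordinates $(z_1,\dots,z_\ell,y)$.*

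The root cell has level $0$ and is the ball circumscribed about $[-3/\varepsilon,3/\varepsilon]^p$. We use a small parameter $\sigma$, which is fixed in Lemma 4.5. Until then, constants depend only on $m$ and $p$ unless they carry the index $\sigma$.

We recall the observation behind [6, 10]. Let $F$ be a compact convex subset of the ball of radius $2$. Take a $\sqrt\sigma$-net on the sphere of radius $3$. Each net point has a nearest point $x'\in F$ and an associated unit outer normal $\nu'$. Both depend Lipschitz continuously on the point of the sphere. Hence, for every boundary point $x$ with unit outer normal $\nu$, some net point satisfies

$$\|x-x'\|+\|\nu-\nu'\|\lesssim\sqrt\sigma,\qquad0\le\nu^\top(x-x')\lesssim\sigma,\qquad0\le\nu'^\top(x'-x)\lesssim\sigma.\tag{4.1}$$

The last two bounds hold because the two terms add up to $(\nu-\nu')^\top(x-x')$.

**Lemma 4.2 (Splitting)** *Consider a cell of dimension $D$ in coordinates in which $E$ is the unit ball. With $O_\sigma(1)$ subproblems one can cover $K_\ell\cap E$ by*

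*(i) $O(\sigma^{-(D-1)/2})$ ellipsoids, called plates, with one semi-axis $C\sigma$ and $D-1$ semi-axes $C\sqrt\sigma$, and*

*(ii) $O_\sigma(1)$ balls of radius $\sigma/3$ whose concentric triples lie in $K_\ell$.*

*Proof.* Lemma 3.2 gives a polytope $P\subseteq K_\ell\cap2E\subseteq P+\sigma E$. By (4.1), the points within distance $\sigma$ of the boundary of $P$ are covered by the plates. Every other point $x\in K_\ell\cap E$ satisfies $x+\sigma E\subseteq P$. A maximal $\sigma/3$-separated set of these points yields the balls. □

The plates become cells of the same level. The balls are processed by the next lemma, for which we need some notation. Translate the ellipsoid of a cell to the origin.

* For $0\le j\le\ell$, let $S_j$ be the volume of its section with $z_1=\dots=z_j=0$, and let $V:=S_0$.
* Let $t_1\le\dots\le t_p$ be the semi-axes of its section with $z_1=\dots=z_\ell=0$. Let $Q_i:=t_1\cdots t_i$ and $Q_0:=1$.

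Then $S_\ell\approx Q_p$, and the projection to $(z_1,\dots,z_j)$ has volume $\approx V/S_j$.

**Lemma 4.3 (Lifting)** *Let $E$ be a ball from Lemma 4.2. With $O(1)$ subproblems one can do one of the following.*

*(i) Certify that $y\in A$ for all $(z,y)$ in this cell with $z$ in the lattice.*

*(ii) Compute a cell of level $\ell+1\le m$ that contains all points of $K$ lying in this cell. Its quantities satisfy $S_j'\approx S_j$ for $j\le\ell$ and $Q_i'\gtrsim Q_1Q_{i-1}$ for $i\in[p]$.*

*Proof.* For $\ell=m$ we have (i). Otherwise let $F(x)\subseteq\mathbb R^{m-\ell}$ be the fiber of $K$ over $x$, and let $x^0$ be the center of $E$. The fibers over the tripled ball are nonempty. Hence, for $x\in E$, the set $F(x)$ contains a translate of $\frac23F(x^0)$, and $F(x^0)$ contains a translate of $\frac12F(x)$.

Compute $Z$ for $F(x^0)$ by Lemma 3.2. If $\frac23Z$ meets every translate of $\mathbb Z^{m-\ell}$, then (i) holds. Otherwise some primitive integer functional has width at most $C$ on all $F(x)$, $x\in E$. By a unimodular change of the last $m-\ell$ coordinates we make it $z_{\ell+1}$.

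The minimum of $z_{\ell+1}$ over $F(x)$ is convex in $x$, the maximum is concave, and they differ by at most $C$. So some affine function lies between the maximum minus $C$ and the minimum. Using an outer polytope from Lemma 3.2, we can therefore find an affine $\psi$ with

$$|z_{\ell+1}-\psi(x)|\le C_1\quad\text{on }K_{\ell+1}\cap(E\times\mathbb R),$$

where $C_1\ge1$ is a constant. With $\|\cdot\|_E$ the norm given by $E$, the new ellipsoid is defined by

$$\|x-x^0\|_E^2+(z_{\ell+1}-\psi(x))^2/C_1^2\le2.$$

This gives $S_j'\approx S_j$ for $j\le\ell$.

Increasing $y_i$ by $t_1$ in a point of $K$ over $x^0$ gives a point of $K$ over $E$. Hence $|\partial\psi/\partial y_i|\le2C_1/t_1$, and so $t_1'\gtrsim t_1$. Up to the factor $2$, the quadratic form of the $y$-section changes by a term of rank one. Interlacing of eigenvalues gives $t_i'\ge t_{i-1}$ for $i\ge2$. □

In case (i) we *accept* the ball, i.e., we add all these $y\in\Gamma$ to $Y$.

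Next we define the potential. Fix a top level $J=k'd-1\le m$ with $k'\ge1$. We use the weights

$$w_0:=2^{-k'},\qquad w_{id-1}:=2^{i-1-k'}\quad(i\in[k']),$$

and $w_j:=0$ otherwise. They sum to $1$. Each positive weight other than $w_0$ equals the sum of all earlier weights. For a cell of level $\ell\le J$ set

$$h_j:=\begin{cases}\ell-j,&j\le\ell,\\ \min\{j-\ell,d\},&j>\ell,\end{cases}\qquad
\hat S_j:=\begin{cases}S_j,&j\le\ell,\\ Q_1^{h_j}Q_{p-h_j},&j>\ell.\end{cases}$$

For $j>\ell$, the number $\hat S_j$ predicts $S_j$ after $j-\ell$ liftings, and $\hat S_j\lesssim S_\ell$. The potential is

$$\Phi:=V\prod_j\hat S_j^{-\theta w_j},\qquad\theta:=\frac1{p(1-2^{-k'-1})}<1.$$

At the root we have $\Phi\approx\varepsilon^{-p(1-\theta)}=\varepsilon^{-\alpha_{k'+1}}$.

**Lemma 4.4** *For every level $\ell\le J$ it holds that*

$$\theta\sum_jw_j\,\frac{p+1+h_j}2=1.\tag{4.2}$$

*The plates of a cell have total potential at most $C_0\Phi$, with $C_0$ independent of $\sigma$. If $\ell<J$, its lifted balls have total potential at most $C_\sigma\Phi$.*

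*Proof.* For $\ell=0$ we have $\sum_jw_jh_j=2^{-k'}(d-1)+(1-2^{1-k'})d=d-p2^{-k'}$, which gives (4.2). Passing from $\ell<J$ to $\ell+1$ changes this sum by

$$\sum_{j\le\ell}w_j-\sum_{\ell<j\le\ell+d}w_j.$$

The second sum has exactly one positive term, and that term equals the first sum. So (4.2) holds for all levels.

Consider a plate. By interlacing, its central section with a subspace of dimension $i$ has at least $\sigma^{(i+1)/2}$ times the volume of the corresponding section of $E$. Up to a normalizing constant, $Q_i$ is the smallest volume of an $i$-dimensional central section within the $y$-space. Hence

$$\hat S_j'\ge\sigma^{(p+1+h_j)/2}\,\hat S_j\quad\text{for all }j.$$

The volumes of all plates add up to $O(\sigma V)$. Now (4.2) gives the first estimate.

A ball is a copy of $E$ scaled by $\sigma/3$, which changes $\Phi$ by a factor $O_\sigma(1)$. By Lemma 4.3, lifting gives $V'\approx V$ and $\hat S_j'\gtrsim\hat S_j$ for all $j$. □

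**Lemma 4.5** *Consider a tree of cells in which every path from the root has at most $C\log(1/\varepsilon)/\log(1/\sigma)+C_\sigma$ steps to a plate and at most $2m$ other steps. Assume that the children of any cell that are not plates have total potential at most $C_\sigma\Phi$. If $\sigma$ is small enough in terms of $m,p,\delta$, then the potentials of all cells sum to $O(\varepsilon^{-\alpha_{k'+1}-\delta})$.*

*Proof.* Fix a sequence of step types with $i$ plate steps. The cells reached by it have total potential at most $C_0^iC_\sigma^{2m}$ times that of the root. For small $\sigma$ we have $C_0^i=O_\sigma(\varepsilon^{-\delta/2})$. The number of sequences is polynomial in $\log(1/\varepsilon)$. □

We fix such a $\sigma$, small enough that the semi-axes in Lemma 4.2 (i) are at most $\sigma^{1/4}$.

**Theorem 4.6** *Let $p\ge3$, $k\ge1$, $m=k(p-1)-1$, and $\delta>0$. For every instance and every offset, an enclosure of width at most $\varepsilon$ can be computed with an expected number of $O(\varepsilon^{-\alpha_{k+1}-\delta})$ subproblems.*

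*Proof.* We take $J=m$. We allow the ellipsoid of a cell to lie in $H\times\mathbb R^p$, where $H\subseteq\mathbb R^\ell$ is an affine subspace spanned by lattice points. Volumes of sections are normalized so that the integer vectors of the respective $z$-subspace have covolume $1$. The previous lemmas remain valid with $K_\ell\cap(H\times\mathbb R^p)$ in place of $K_\ell$, since sections of smaller dimension only improve the bound on $\hat S_j'$.

Let $\omega$ be the lattice width in $H$ of the $z$-projection of a cell, with $\omega=\infty$ if $H$ is a point. Starting from the root, we treat each cell by the first applicable rule.

1. If $V<1$, test all $y\in\Gamma$ for which some $(z,y)$ with $z$ in the lattice lies in the cell. Add the attainable ones to $Y$.
2. If $\omega<1$, let $u$ be a primitive functional of width $\omega$. At most one of its lattice hyperplanes meets the cell. If there is none, discard the cell. Otherwise restrict $H$ to it, and replace $E$ by a translate of its central section that contains the slice.
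3. Split the cell, and lift or accept the balls.

Every $(z,y)\in K$ with $z$ in the lattice and $y\in\Gamma$ passes from a cell to a child until $y$ is accepted or tested. Thus $Y$ is $0$-valid.

We claim that $\omega\gtrsim1$ for all cells. This is clear for the children in rule 3, since their parent has $\omega\ge1$ and since $C_1\ge1$. In rule 2, let $u'$ be an integer functional that is not a multiple of $u$. Its width on the section is the minimum over $\xi\in\mathbb R$ of the width of $u'+\xi u$ on $E$. Rounding $\xi$ shows that this is at least $\omega/2$. Rule 2 is used at most $m$ times on a path, so the claim follows.

Consequently, rule 2 gives $V'\approx V/\omega\approx V$. It leaves the $t_i$ unchanged. Each $S_j$ is either unchanged or, up to a constant, divided by a width of at most $\omega$. So $\Phi'\lesssim\Phi$. Each plate step multiplies $V$ by at most $\sigma^{1/4}$. Hence Lemma 4.5 applies.

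It remains to show that each cell costs $O(\Phi)$. By the flatness theorem, a constant multiple of an ellipsoid with lattice width $\gtrsim1$ contains a fundamental domain. Thus such an ellipsoid has volume $\gtrsim1$, and its number of lattice points is at most a constant times its volume. Applied to the projections of a cell, this gives $V/S_j\gtrsim1$ for $j\le\ell$. Moreover $V\gtrsim1$, because parents have $V\ge1$. Therefore

$$\Phi=V^{1-\theta}\prod_j(V/\hat S_j)^{\theta w_j}\gtrsim1.\tag{4.3}$$

Rules 2 and 3 cost $O(1)$. The tree does not depend on $a$. So the expected number of tests in rule 1 is $\lesssim(V/S_\ell)S_\ell<1$. □

## 5 Handling of the last integer variables

To reach the exponent $\alpha_k$ we stop the decomposition $d$ levels earlier and treat the remaining variables together. We first prove four auxiliary results. By $W^\circ$ we denote the polar of $W$.

**Lemma 5.1** *Let $W\subseteq\mathbb R^D$ be a convex body with $0\in\operatorname{int}W$, and let $M:=W\cap(-W)$. There is an ellipsoid $Z(W)\subseteq W^\circ$ of volume $\gtrsim1/\operatorname{vol}M$ such that*

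$$\{u\in W\mid\eta^\top u\ge-2\}\subseteq CM\quad\text{for all }\eta\in Z(W).$$

*Proof.* Let $\eta^0+Z\subseteq W^\circ\subseteq\eta^0+DZ$ be given by John's theorem, and set $Z(W):=\eta^0+Z/2$. We have $M^\circ\subseteq W^\circ-W^\circ\subseteq2DZ$. John's theorem also gives $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\gtrsim1$. This proves the volume bound.

Let $\eta\in Z(W)$ and $u\in W$ with $\eta^\top u\ge-2$. From $\eta+Z/2\subseteq W^\circ$ we get $|\zeta^\top u|\le6$ for all $\zeta\in Z$. Since $W^\circ\subseteq\eta+(D+\frac12)Z$, it follows that $-u\in(6D+5)W$. □

The next lemma rests on the packing bound for Macbeath regions from [2]. We include a proof for completeness.

**Lemma 5.2** *Let $F\subseteq\mathbb R^D$, $D\ge2$, be an accessible convex body and $s\in(0,1)$. With $O(s^{-(D-1)/2})$ subproblems one can compute $O(s^{-(D-1)/2})$ polytopes $o+M_o\subseteq F$ with $M_o=-M_o$, such that the sets $o+M_o/2$ cover all $x$ with $x+s(F-F)\subseteq F$.*

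*Proof.* By Lemma 3.2 we may assume that $F$ lies in the unit ball and contains a ball of radius $c$. By (4.1), the nearest points to a net of size $O(s^{-(D-1)/2})$ span a polytope $P\subseteq F$ whose support function is within $cs$ of that of $F$. The points to be covered lie in $P$ at distance at least $cs$ from its boundary.

Let $M_o:=(P-o)\cap(o-P)$. Among the points of $P$ at such a distance, choose a maximal family for which the sets $o+M_o/5$ are disjoint. For any such point $x$ there is then a chosen $o$ with $v:=x-o=(u-u')/5$, $u\in M_o$, $u'\in M_x$. The midpoint of $x-u'$ and $o+u$ is $o+3v$. The midpoint of $x+u'$ and $o-u$ is $o-2v$. Hence $x\in o+M_o/2$.

Consider the $N$ chosen points whose distance from the boundary lies in $[\rho,2\rho)$. Their sets $o+M_o$ lie within $4\rho$ of the boundary, so $\sum\operatorname{vol}M_o\lesssim\rho$. Their ellipsoids $Z(P-o)$ lie in the ball of radius $1/\rho$.

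For $\eta\in Z(P-o)$, let $P_\eta$ be the set of points of $P$ at which $\eta^\top x$ is within $2$ of its maximum. Then $o+M_o\subseteq P_\eta\subseteq o+CM_o$ by Lemma 5.1. By disjointness, each $\eta$ lies in $O(1)$ of the ellipsoids. Thus $\sum1/\operatorname{vol}M_o\lesssim\rho^{-D}$. The Cauchy–Schwarz inequality gives $N^2\lesssim\rho^{1-D}$, and we sum over dyadic $\rho$. □

**Lemma 5.3** *Let $M=-M$ be convex with $[-c,c]^p\subseteq M\subseteq[-C/\varepsilon,C/\varepsilon]^p$. With $O(\log(1/\varepsilon))$ membership queries one finds a polytope $R=-R$ with $R\subseteq M\subseteq5pR$.*

*Proof.* We maintain a basis $v_1,\dots,v_p\in M$, starting with $c$ times the unit vectors, and set $R:=\operatorname{conv}\{\pm v_i\}$. In the coordinates of this basis we query all points of $\frac1p\mathbb Z^p$ with maximum norm in $[2,3]$. If one lies in $M$, exchanging a suitable basis vector for it at least doubles the determinant. This happens $O(\log(1/\varepsilon))$ times. If none does, then $M$ contains no point $u$ of maximum norm $5$, because $(u+R)/2\subseteq M$ would contain a queried point. □

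For $G\subseteq\mathbb R^r\times\mathbb R^p$ let $\mu_h(G)$ be the volume of the image of $G$ modulo $2^h\mathbb Z^r\times\{0\}$. Clearly $\mu_h\le2^{hr}\mu_0$. The following is a periodic form of an argument of Kneser [14].

**Lemma 5.4** *If $G$ is a convex body with $0\in\operatorname{int}G$, then $\mu_h(\rho G)/\rho^{r+p}$ is nonincreasing in $\rho>0$.*

*Proof.* Assign each point $x$ to the period $\lambda$ that minimizes the gauge of $G$ at $x-\lambda$, breaking ties lexicographically. The set $W$ assigned to $0$ is a fundamental domain. By the triangle inequality it is star-shaped about $0$. Finally, $\mu_h(\rho G)=\operatorname{vol}(W\cap\rho G)$. □

Let $B:=\{0\}\times[-1,1]^p$. The next result is the central estimate. Its proof uses the parity argument known from the midpoint lemma [16].

**Theorem 5.5** *Let $2\le r\le m$. Let $F\subseteq\mathbb R^r\times\mathbb R^p$ be accessible, with a $y$-projection of diameter $O(1/\varepsilon)$ and with $\mu_0(F+B)\le S$, where $S\ge1$. Let $\Lambda_0$ be a uniformly random translate of $\mathbb Z^r$, independent of $a$. For some constant $\bar\kappa$ one can compute a set $Y'\subseteq\Gamma$ with*

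$$\Gamma\cap\Pi_{\Lambda_0}(F)\subseteq Y'\subseteq\Pi_{\Lambda_0}(F+\bar\kappa B)$$

*using an expected number of $O(\varepsilon^{-\delta}S^{r/(r+2)})$ subproblems.*

*Proof.* We may assume $F\ne\emptyset$ and $S\lesssim\varepsilon^{-p}$. Let $G:=F+B$. If $G$ has empty interior, Lemma 3.2 finds a hyperplane containing its $z$-projection. This hyperplane almost surely misses $\Lambda_0$. In the exceptional case we apply Lemma 3.3 to all of $\Gamma$.

Otherwise we move the origin so that $-G\subseteq CG$. The translate $\Lambda_0$ remains uniformly distributed. Put $G(\rho,\kappa):=\rho(G+\kappa B)$. Fix an integer $I\ge2p/\delta$ and set

$$\tau:=S^{-2/((r+2)I)},\qquad s_i:=\frac{\tau^i}{20I},\qquad\kappa_0:=0,\quad\kappa_{i+1}:=3\kappa_i+2.$$

For a coset $\Lambda\subseteq\Lambda_0$ of $2^h\mathbb Z^r$ and $i\le I$, we recursively compute a finite union of polytopes $X_i(\Lambda,\rho,\kappa)$ with

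$$\Pi_\Lambda(G(\rho,\kappa))\subseteq X_i(\Lambda,\rho,\kappa)\subseteq\Pi_\Lambda(G(\rho+s_i,\kappa+\kappa_i)).\tag{5.1}$$

There will be $O(1)$ recursive calls in total. In all of them $h\le I$, $\kappa=O(1)$, and $\rho\in[\frac34,\frac54]$.

Since $B\subseteq CG$, Lemma 5.4 gives $\mu_h(G(2,\kappa))\lesssim S$. Applying it once more and averaging over the translate, we obtain for $\frac12\le\rho_1\le\rho_2\le2$

$$\mathbb E\operatorname{vol}\big(\Pi_\Lambda(G(\rho_2,\kappa))\setminus\Pi_\Lambda(G(\rho_1,\kappa))\big)\lesssim(\rho_2-\rho_1)S.\tag{5.2}$$

For $i=0$, the set $\Pi_\Lambda$ of an outer polytope from Lemma 3.2 satisfies (5.1).

We now construct $X:=X_{i+1}(\Lambda,\rho,\kappa)$. Write $s:=s_i$, $s':=s_{i+1}$, $v:=\tau^{i-I}\ge1$, and $H:=G(\rho+s',\kappa+2)$. Let $x=(z,y)\in G(\rho,\kappa)$ with $z\in\Lambda$. We must ensure $y\in X$ without knowing $x$. Note that $x+s'G+B\subseteq H$. Define

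$$W:=\{u\mid(z,y+u)\in H\},\qquad M:=W\cap(-W)\supseteq[-1,1]^p.$$

We carry out two constructions, one for each size of $M$.

*Case 1: $\operatorname{vol}M\le v$.* We choose $O(v\log(2v))$ nonzero vectors $\eta$ that meet every convex subset of $[-1,1]^p$ of volume at least $c/v$. For each of them let $\pi(z',y'):=(z',\eta^\top y')$. We apply Lemma 5.2 to $\pi(H)\subseteq\mathbb R^{r+1}$ with parameter $cs'$, where $c(H-H)\subseteq G$. For every resulting polytope we compute, by Lemma 3.2 with a small constant accuracy, an inner polytope $P^-$ of

$$P:=H\cap\pi^{-1}(o+M_o).$$

We add $\Pi_\Lambda(P^-)$ to $X$.

By Lemma 5.1 one of the vectors $\eta$ lies in $Z(W)$. For this $\eta$ there is an $o$ with $\pi(x)\in o+M_o/2$. Let $x'\in P$. There is an $x''\in P$ with $\pi(x'')=\pi(x)-(\pi(x')-\pi(x))/3$. Then $(x'+3x'')/4=(z,y+u)$ with $u\in W$ and $\eta^\top u=0$. Lemma 5.1 gives $(z,y-u/C)\in P$. Hence $x\in c'x'+(1-c')P$ with $c'=1/(4C+4)$.

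This holds for every $x'\in P$. So every linear functional at $x$ is below its maximum over $P$ by at least $c'$ times its width. With accuracy $c'$ we get $x\in P^-$ and $y\in X$.

*Case 2: $\operatorname{vol}M>v$.* Let $\kappa^*:=\kappa+2+\kappa_i$. For each of the $2^r$ cosets $\Lambda'\subseteq\Lambda$ of $2^{h+1}\mathbb Z^r$ we compute

$$X^+:=X_i(\Lambda',\rho+s',\kappa+2),\qquad X^-:=X_i(\Lambda',\rho-4s,\kappa^*),\qquad\Omega:=X^+\setminus X^-.$$

By (5.1) and (5.2) we have $\mathbb E\operatorname{vol}\Omega\lesssim sS$. We also add $X_i(\Lambda,\rho-s,\kappa^*+\kappa_i)$ to $X$. This set lies in $\Pi_\Lambda(G(\rho,\kappa+\kappa_{i+1}))$.

Consider the coset $\Lambda'$ that contains $z$. Then $y+M\subseteq X^+$. Suppose first that $y+u\in X^-$ for some $u\in M$. Then $(z',y+u)\in G(\rho-3s,\kappa^*+\kappa_i)$ for some $z'\in\Lambda'$. Its midpoint with $(z,y-u)\in H$ lies in $G(\rho-s,\kappa^*+\kappa_i)$, and $(z+z')/2\in\Lambda$. So $y\in X$.

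It remains to treat $y+M\subseteq\Omega$. Let $\lambda:=c_1/(10p)$. We choose a net that meets all convex subsets of $\Omega$ of volume at least $\lambda^pv$. For each net point $y'$ we apply Lemma 3.3 to $\Lambda$ and the fiber of $H$ over $y'$. For each representative $z^1$ let

$$M^1:=\{u\mid(z^1,y'\pm u)\in H\}.$$

A membership query for $M^1$ costs two subproblems. If $M^1$ contains $\frac{c_1}2[-1,1]^p$, we compute $R$ by Lemma 5.3 and add $y'+R\subseteq\Pi_\Lambda(H)$ to $X$.

Some net point satisfies $y'\in y+\lambda M$. Then $\{z\}\times(y'+M/2)\subseteq H$. Hence the representative $z^1$ of $z$ has $M^1\supseteq\frac{c_1}2M$. It follows that $\lambda M\subseteq R$, and so $y\in X$. This proves (5.1) for $i+1$.

*Cost.* Apart from the recursive calls and from factors polynomial in $\log(1/\varepsilon)$, Case 1 costs

$$O(vs'^{-r/2})=O\big(\tau^{-r/2}\,\tau^{(I-i)(r/2-1)}\,\tau^{-Ir/2}\big)=O\big(S^{1/I}S^{r/(r+2)}\big).$$

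Here we used $r\ge2$. In the same sense, Case 2 has expected cost $O(1+sS/v)=O(S^{r/(r+2)})$. Since $S^{1/I}\lesssim\varepsilon^{-\delta/2}$, both are within the claimed bound.

Finally, we compute $X_I(\Lambda_0,1,0)$ and $X_I(\Lambda_0,1-s_I,\kappa_I)$. The first set contains $\Pi_{\Lambda_0}(F)$. The second lies in $\Pi_{\Lambda_0}(G(1,2\kappa_I))$, and we put its grid points into $Y'$. For the remaining grid points of the first set we decide membership in $\Pi_{\Lambda_0}(F)$ by Lemma 3.3. Neither set depends on $a$. By (5.2), the expected number of these points is $O(s_IS)=O(S^{r/(r+2)})$. □

## 6 Main Algorithm

Let $m=kd-1$ with $k\ge2$, and let $b$ be uniformly distributed. We use the potential with $k'=k-1$, so that $J=m-d$.

**Algorithm 1** Enclosure by decomposition into cells

```
Input:  offset b, quality ε
Output: bound sets L, U
 1: Draw a, set Y = ∅, and initialize a list with the root cell
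 2: while the list is not empty do
 3:    Remove a cell from the list
 4:    if its z-projection contains no lattice point then discard it
 5:    else if its level is J or t_1 < 1 then finish it by Lemma 6.1
 6:    else split it, lift or accept the balls, and append the new cells
 7: end while
 8: Compute L and U from Y by Lemma 3.1
```

For the analysis we consider the tree obtained by omitting line 4. It depends neither on $a$ nor on $b$. All its cells have $t_1\gtrsim1$, since their parents have $t_1\ge1$. Each plate step multiplies $t_p$ by at most $\sigma^{1/4}$, and each lifting by at most $\sqrt2$. Hence Lemma 4.5 applies. Unimodular changes of coordinates preserve the uniform distribution of $b$ modulo $\mathbb Z^m$.

**Lemma 6.1** *Consider a cell of this tree that has level $J$ or $t_1<1$. With an expected number of $O(\varepsilon^{-\delta}\Phi)$ subproblems one can add to $Y$ every $y\in\Gamma$ for which some $(z,y)\in K$ with $z$ in the lattice lies in the cell. All added points satisfy $y+\bar\kappa e\in A$.*

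*Proof.* Let $\ell$ be the level and fix $j\le\ell$. We first give a procedure with expected cost

$$O\big(\varepsilon^{-\delta}\,V\,S_j^{-2/(m-j+2)}\big).\tag{6.1}$$

If $S_j\le1$, we test all $y\in\Gamma$ that lie in the cell together with a lattice point. Their expected number is at most $V$.

Otherwise we enumerate the lattice values of $(z_1,\dots,z_j)$ in the projection of $E$. Their expected number is $\approx V/S_j$. For each value let $F$ be the corresponding slice of the part of $K$ in the cell. Since $t_1\gtrsim1$, the projection of $F+B$ to $(z_{j+1},\dots,z_\ell,y)$ has volume $O(S_j)$. Hence $\mu_0(F+B)\lesssim S_j$. Given the first $j$ coordinates of the offset, the others are uniform. Theorem 5.5 with $r=m-j\ge d\ge2$ gives (6.1).

We use the best $j$. It remains to compare this with $\Phi$. By (4.2) at level $J=m-d$, the numbers $\lambda_j:=\theta w_j(m-j+2)/2$ sum to $1$. Thus

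$$\Phi=\prod_j\big(V\hat S_j^{-2/(m-j+2)}\big)^{\lambda_j}.$$

The factors with $j\le\ell$ are those in (6.1). If there is a factor with $j>\ell$, then $t_1\approx1$. In that case $S_\ell\gtrsim1$ and $\hat S_j\lesssim S_\ell^{1-h_j/d}$. Since $m-\ell\ge d$, we have $(1-h_j/d)(m-\ell+2)\le m-j+2$. Hence

$$\hat S_j^{-2/(m-j+2)}\gtrsim S_\ell^{-2/(m-\ell+2)}.$$

So the minimum of (6.1) over $j\le\ell$ is $O(\varepsilon^{-\delta}\Phi)$. □

**Theorem 6.2** *Let $p\ge3$, $k\ge2$, $m=k(p-1)-1$, and $\delta>0$. Algorithm 1, run with $\varepsilon$ divided by a suitable constant, returns an enclosure of width at most $\varepsilon$ for every instance and every offset. For every instance and a uniformly random offset, it solves an expected number of $O(\varepsilon^{-\alpha_k-\delta})$ subproblems.*

*Proof.* By Lemmas 4.2, 4.3 and 6.1 the set $Y$ is $\bar\kappa$-valid. So Lemma 3.1 gives correctness.

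A cell that is split in line 6 costs $O(1)$. The probability that it passes line 4 is $\lesssim\min_{j\le\ell}V/S_j$. We have $S_\ell\gtrsim1$, and $\hat S_j\lesssim S_\ell$ for $j>\ell$. Hence the identity in (4.3) shows that this minimum is $O(\Phi)$. Together with Lemma 6.1, every cell has expected cost $O(\varepsilon^{-\delta}\Phi)$. Now apply Lemma 4.5 and replace $\delta$ by $\delta/2$. □

## 7 Lower Bound

We return to the original scale of $f$. Let $m=kd-1$ with $k\ge2$, and let $\varepsilon$ be small. We construct an instance with $\Omega(\varepsilon^{-\alpha_k})$ attainable points that have to be confirmed separately. All integer variables but one are digits of a position on the nondominated set. The last one is coupled to a quadratic form and excludes convex combinations.

Let $\tau:=\varepsilon^{1/(2^k-1)}$ and $\lambda_h:=\varepsilon\tau^{1-2^{k-h}}$ for $h=0,\dots,k$. Then

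$$\lambda_0=1,\quad\lambda_{k-2}=\frac\varepsilon{\tau^3},\quad\lambda_{k-1}=\frac\varepsilon\tau,\quad\lambda_k=\varepsilon,\quad\frac{\lambda_{h+1}^2}{\lambda_h}=\tau\varepsilon,\quad\frac{\lambda_{h+1}}{\lambda_h}\le\tau\le\frac12.$$

We index the $m$ integer variables by $\mathcal I:=([d]\times\{0,\dots,k-1\})\setminus\{(1,k-1)\}$ and write $*:=(2,k-1)$. With $\omega:=1/(20m^2)$ define

$$\Sigma:=\{s\in\mathbb R^{\mathcal I}\mid|s_{ih}|\le\omega\lambda_h\},\qquad T(s):=\sum_{(i,h)\in\mathcal I}\frac{s_{ih}^2}{\lambda_h}.$$

We use the linear map $s\mapsto\tilde s$ given by $\tilde s_{1h}:=s_{1h}+s_*/\tau$ and $\tilde s_{ih}:=s_{ih}$ for $i\ne1$. Entries with an index outside $\mathcal I$ are zero. On $\Sigma$ we have $|\tilde s_{ih}|\le2\omega\lambda_h$. Moreover,

$$T(\tilde s-s)\le\frac{2s_*^2}{\tau^2\lambda_{k-2}}=\frac{2s_*^2}{\lambda_{k-1}}\le2T(s),$$

so that $T(\tilde s)\le6T(s)$ for all $s$. Now set

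$$z_{ih}(s):=\frac{\tilde s_{ih}-\tilde s_{i,h+1}}{\lambda_{h+1}}\quad\text{for }(i,h)\ne*,\qquad z_*(s):=\frac{s_*+T(\tilde s)}\varepsilon,$$

$$y_i(s):=\tfrac12+T(s)+d\,s_{i0}\quad\text{for }i\in[d],\qquad y_p(s):=\tfrac12+T(s)-d\sum_{i\in[d]}s_{i0}.$$

Then $y(\Sigma)\subseteq[\frac14,\frac34]^p$. Our instance is

$$K:=\operatorname{conv}\{(z(s),y(s))\mid s\in\Sigma\}+\{0\}\times\mathbb R^p_+.$$

It is realized by $X_C=[0,1]^p$, $f(x)=x_C$, a sufficiently large box $[l_I,u_I]$, and the constraint $g(x)=\operatorname{dist}((x_I,x_C),K)^2\le0$. We call $s^0\in\Sigma$ *marked* if $z(s^0)\in b+\mathbb Z^m$.

**Lemma 7.1** *For every offset there are $\Omega(\varepsilon^{-\alpha_k})$ marked points. Any two distinct marked points satisfy $T(\tilde s^0-\tilde s^1)\ge\tau\varepsilon/4$.*

*Proof.* The values $z_{ih}$ for $(i,h)\ne*$, together with $s_*$, determine $s$. If $|z_{ih}|\le\omega\lambda_h/(8\lambda_{h+1})$ and $|s_*|\le\omega\lambda_{k-1}/8$, then $s\in\Sigma$. With these $z_{ih}$ fixed, the derivative of $\varepsilon z_*$ with respect to $s_*$ is $1+2\sum_hs_{2h}/\lambda_h$. On $\Sigma$ it lies in $[\frac12,\frac32]$. Hence the number of marked points is

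$$\gtrsim\prod_{(i,h)\in\mathcal I}\frac{\lambda_h}{\lambda_{h+1}}=\tau\varepsilon^{-d}=\varepsilon^{-\alpha_k}.$$

If two marked points differ in $z_{ih}$ with $(i,h)\ne*$, then their entries $\tilde s_{ih}$ differ by at least $(1-4\omega)\lambda_{h+1}\ge\lambda_{h+1}/2$. Otherwise, by the bound on the derivative, their entries $s_*$ differ by at least $\lambda_k/2$. In both cases $T(\tilde s^0-\tilde s^1)\ge\lambda_{h+1}^2/(4\lambda_h)=\tau\varepsilon/4$ for the respective $h$. □

**Lemma 7.2** *Let $s^0$ be marked and $0\le\kappa\le1/100$. Let $s$ be a finitely supported random point of $\Sigma$ with $\mathbb Ez(s)\in b+\mathbb Z^m$ and $\mathbb Ey(s)\le y(s^0)+\kappa\varepsilon e$. Then $\mathbb E\,T(\tilde s-\tilde s^0)\le4\kappa\tau\varepsilon$.*

*Proof.* Let $u:=\mathbb Es-s^0$ and $\Delta:=\kappa\varepsilon-\mathbb ET(s)+T(s^0)$. The condition on $y$ reads $d\,u_{i0}\le\Delta$ for $i\in[d]$ and $-d\sum_iu_{i0}\le\Delta$. Hence $\Delta\ge0$ and $|u_{i0}|\le\Delta$.

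If $(i,h)$ and $(i,h+1)$ lie in $\mathcal I$, then $u_{ih}-u_{i,h+1}\in\lambda_{h+1}\mathbb Z$ and $|u_{i,h+1}|<\lambda_{h+1}/2$. Thus $|u_{i,h+1}|\le|u_{ih}|$, and so $\|u\|_\infty\le\Delta$. Expanding $T$ at $s^0$ gives

$$\kappa\varepsilon-\Delta\ge-2m\omega\Delta+\mathbb E\,T(s-s^0).$$

Therefore $\Delta\le2\kappa\varepsilon$ and $\mathbb E\,T(s-s^0)\le\kappa\varepsilon$.

For $(i,h)\ne*$, the integer $\mathbb Ez_{ih}(s)-z_{ih}(s^0)$ now has absolute value at most $4\kappa$, so it vanishes. This gives $\tilde u_{ih}=0$ for $i\ne2$ and $u_{2h}=u_*$ for all $h$. From $\tilde u_{10}=0$ we get $|u_*|=\tau|u_{10}|\le2\kappa\tau\varepsilon$. Finally,

$$\varepsilon\big(\mathbb Ez_*(s)-z_*(s^0)\big)=u_*\Big(1+2\sum_h\frac{s^0_{2h}}{\lambda_h}\Big)+\mathbb E\,T(\tilde s-\tilde s^0).$$

The first term on the right has absolute value at most $4\kappa\tau\varepsilon$, and the second is at most $6\kappa\varepsilon$. The left side lies in $\varepsilon\mathbb Z$ and is therefore zero. So the second term is at most $4\kappa\tau\varepsilon$. □

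**Theorem 7.3** *Let $p\ge3$, $k\ge2$, and $m=k(p-1)-1$. For all sufficiently small $\varepsilon$ and every offset, every algorithm that computes enclosures of width less than $\varepsilon/100$ solves $\Omega(\varepsilon^{-\alpha_k})$ subproblems in every run on the above instance.*

*Proof.* Let $\kappa:=1/100$. For a marked point $s^0$ let

$$\Sigma(s^0):=\{s\in\Sigma\mid T(\tilde s-\tilde s^0)<\tau\varepsilon/16\}.$$

By Lemma 7.1 these sets are disjoint. Define $K(s^0)\subseteq K$ like $K$, but replace the generators with $s\in\Sigma(s^0)$ by the single point $(z(s^0),y(s^0)+\kappa\varepsilon e)$. It is realized as an instance in the same way.

We claim that $y(s^0)+\kappa\varepsilon e$ is nondominated for $K(s^0)$. Consider a convex combination of the generators with $z$ in the lattice and $y\le y(s^0)+\kappa\varepsilon e$. Let $\xi$ be its total weight on the old generators. Moving the new generator back to $(z(s^0),y(s^0))$ gives a combination to which Lemma 7.2 applies with $\xi\kappa$ in place of $\kappa$. Hence $\xi\tau\varepsilon/16\le4\xi\kappa\tau\varepsilon$. This forces $\xi=0$ and proves the claim.

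An enclosure for $K$ has some $l\le y(s^0)$. An enclosure for $K(s^0)$ has some $u\ge y(s^0)+\kappa\varepsilon e$. So no output is correct for both instances.

Now consider a run on $K$. By Carathéodory's theorem, each returned point is dominated by, or equal to, a convex combination of at most $m+p+1$ generators with the same $z$. It is therefore feasible for all but at most $m+p+1$ of the instances $K(s^0)$. Since $K(s^0)\subseteq K$, it remains optimal for them. Reports of infeasibility remain correct as well. The answers of the run must exclude every $K(s^0)$, and Lemma 7.1 gives the bound. □

This proof does not use the convexity of $\varphi$. Hence it also applies when the subproblems include the integrality constraints. Moreover, $g$ and $\nabla g$ at a point are determined by one projection onto $K$. So the bound also holds if linearizations are available and each counts as a subproblem.

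Theorems 6.2 and 7.3 show that $\alpha_k$ is the exact exponent for a random offset. For the usual problem we obtain the following.

**Corollary 7.4** *Let $p\ge3$, $m\ge2p-3$, $b=0$, and $\beta:=2^{-(m+1)/(p-1)}$. For every instance, an enclosure of width at most $\varepsilon$ can be computed with an expected number of $O(\varepsilon^{-(p-1)+\beta/4})$ subproblems. Every algorithm needs $\Omega(\varepsilon^{-(p-1)+3\beta})$ subproblems in the worst case.*

*Proof.* Adding unused integer variables does not change the problem. We apply Theorem 4.6 with $k=\lceil(m+1)/d\rceil$, for which $1/(2^{k+1}-1)>\beta/4$. We apply Theorem 7.3 with $k=\lfloor(m+1)/d\rfloor\ge2$, for which $1/(2^k-1)\le3\beta$. □

We do not know whether a fixed offset can force an exponent larger than $\alpha_k$. Also, our bounds concern subproblems only. The remaining computations of our algorithms are not designed to be efficient.
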